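# Sharp rates for feasible descent methods on smooth problems with Hölderian error bounds of order at most 1/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study feasible descent methods for minimizing a function $f$ over a closed convex set $X\subset\Re^n$, under a projection-type error bound of order $1/\gamma$ and proper separation of isocost surfaces. For $\gamma>1$ the known rate for the function values is $k^{-1/(\gamma-1)}$. Suppose that $\gamma\ge2$, $n\ge 2$, $f$ is $C^m$ with $m\ge3$, $X$ is tame (for instance subanalytic), and the iterates are bounded. We prove the rate $k^{-1/p}$ with an explicit $p=p(\gamma,m,n)\le\gamma-1$. No smaller $p$ is valid, even for the gradient projection method on a box. For $C^\infty$ functions the rate is $k^{-2/\gamma}$, up to an arbitrarily small loss in the exponent. We also improve the rate for the distance to the stationary set, for every $\gamma>1$ and without the additional assumptions.

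## 1. Introduction

An error bound estimates the distance to a solution set by a computable residual. Such estimates give convergence rates for descent methods when the solutions are not isolated and the objective is not convex. Consider the problem

$$\text{minimize } f(x)\quad\text{subject to } x\in X,$$

where $X\subset\Re^n$ is closed and convex. Write $[\cdot]_X^+$ for the projection onto $X$, and put

$$R(x)=\|x-[x-\nabla f(x)]_X^+\|,\qquad S=\{x: R(x)=0\}.$$

Luo [10, Theorem 5] analyzed the feasible descent methods of Luo and Tseng [11] under the error bound $\operatorname{dist}(x,S)\le\tau R(x)^{1/\gamma}$ and a separation condition on the stationary values. For $\gamma>1$ and $v=\lim f(x^k)$, his argument gives

$$f(x^k)-v=O(k^{-1/(\gamma-1)}),\qquad \operatorname{dist}(x^k,S)=O(k^{-1/(2\gamma(\gamma-1))}).\tag{1}$$

The first rate is printed as $k^{1-\gamma}$ in that theorem. The rate in (1) is the one that follows from [10, Theorem 4], and Sect. 4 shows that the printed rate fails for $\gamma>2$.

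In this paper we determine the exact exponent for smooth objectives when $\gamma\ge2$. For $m\ge3$ and $n\ge2$ define

$$\beta=\min\Big\{\frac{\gamma}{m-1},\frac{\gamma-1}{m-2}\Big\},\qquad p(\gamma,m,n)=\min\Big\{\gamma-1,\ \frac{\gamma+(n-2)\beta}{2}\Big\}.\tag{2}$$

Under Luo's assumptions, if also $f$ is $C^m$, $X$ is tame (see Sect. 2) and the iterates are bounded, then

$$f(x^k)-v=O(k^{-1/p(\gamma,m,n)}),$$

and this exponent is optimal. No convexity, analyticity or definability is required of $f$. For every $\gamma>2$ and every $n\ge2$, the new rate is strictly faster than (1) once $m$ is large enough. In the plane, three derivatives already give $O(k^{-2/\gamma})$. Under Luo's assumptions alone, we improve the second rate in (1) to $O(k^{-1/(\gamma^2-1)})$.

Section 2 estimates the set of nearly stationary points and the values of $f$ on it. Section 3 derives the rates and compares them with earlier work. Section 4 proves that the exponent (2) is optimal, and Sect. 5 lists some remaining questions.

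## 2. New estimates for nearly stationary points

Balls are closed, and $tQ$ is the ball concentric with $Q$ whose radius is $t$ times as large. The letters $C$ and $c$ denote positive constants that may change from line to line. For $x\in X$, let $N_X(x)$ be the normal cone and put

$$\sigma(x)=\operatorname{dist}(0,\nabla f(x)+N_X(x)).$$

Since $x=[x+\nu]_X^+$ for $\nu\in N_X(x)$ and the projection is nonexpansive, we have $R(x)\le\sigma(x)$.

We call $X$ *tame* if there is an o-minimal structure on the real field in which $X\cap B$ is definable for every ball $B$. Polyhedral, semialgebraic and subanalytic sets are tame [5]. This covers the feasible sets of all the problem classes listed in [10, Sect. 3.3].

We use one standard fact about definable families [4, Chaps. 3, 6, 7].

**Theorem 1.** *Let $G_\xi:Z_\xi\to\Re$ be a definable family of functions on subsets of a Euclidean space. There is an integer $M_0$ such that each image $G_\xi(Z_\xi)$ is a union of at most $M_0$ points and open intervals. On each of these intervals there is a $C^1$ curve $u\mapsto z(u)\in Z_\xi$ with monotone coordinates and $G_\xi(z(u))=u$.*

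To obtain this form, select $z(\xi,u)$ by definable choice. Then apply $C^1$ cell decomposition to $z$ and to the signs of $\partial z_i/\partial u$.

The first case of the next theorem is Yomdin's Taylor approximation argument for nearly critical values [16], combined with integration along definable curves as in Kurdyka [7]. The second case goes further by following a nearly stationary point together with a nearby stationary point. The leading Taylor errors at the two points then cancel.

**Theorem 2.** *Let $X$ be closed, convex and tame, let $f\in C^m(\Re^n)$ with $m\ge3$, let $B$ be a ball, and let $v\in\Re$. For $\varepsilon,d\in(0,1]$, let $Y(\varepsilon,d)$ be the set of $x\in X\cap B$ such that $\sigma(x)\le\varepsilon$ and some $\bar x\in S\cap B$ satisfies $f(\bar x)=v$ and $\|x-\bar x\|\le d$. Then, for every ball $Q$ of radius $r\in(0,1]$, the set $f(Y(\varepsilon,d)\cap Q)$ is covered by at most $C$ intervals of length*

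$$Cr\big(\varepsilon+r^{m-2}\min\{r,d\}\big),$$

*where $C$ is independent of $\varepsilon$, $d$ and $Q$.*

*Proof.* We may assume that $Q$ meets $B$. The set $K=X\cap B$ is definable, and $N_X(x)\subset N_K(x)$ for $x\in K$. If $x(u)$ is a $C^1$ curve in $K$ on an open interval, then

$$\langle\nu,\dot x(u)\rangle=0\qquad\forall\nu\in N_K(x(u)),\tag{3}$$

because $\langle\nu,x(\cdot)\rangle$ is maximal at $u$. Let $P$ be the Taylor polynomial of degree $m-1$ of $f$ at the center of $Q$, and let $E=f-P$. Then $\|\nabla^iE\|\le Cr^{m-i}$ on $2Q$ for $i=0,1,2$.

*Case $r\le d$.* With $\varepsilon_1=\varepsilon+Cr^{m-1}$, the set $Y(\varepsilon,d)\cap Q$ lies in

$$Z=\{x\in K\cap Q:\operatorname{dist}(0,\nabla P(x)+N_K(x))\le\varepsilon_1\}.$$

These sets form a definable family whose parameters are $Q$, $\varepsilon_1$ and the coefficients of $P$. Apply Theorem 1 with $G=P$. Along each curve, (3) gives

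$$1=\langle\nabla P(x),\dot x\rangle\le\varepsilon_1\|\dot x\|.$$

A curve in $Q$ with monotone coordinates has length at most $2nr$. Hence each interval has length at most $2nr\varepsilon_1$. Since $|E|\le Cr^m$, the assertion follows.

*Case $d<r$.* Put $W=Cr^{m-1}$ and $\varepsilon_2=\varepsilon+Cr^{m-2}d$. Let $Z$ consist of the pairs $(x,z)$ with $x\in K\cap Q$, $x-z\in K$ and $\|z\|\le d$ for which some $w$ with $\|w\|\le W$ satisfies

$$0\in\nabla P(x-z)+w+N_K(x-z),\qquad \operatorname{dist}(0,\nabla P(x)+w+N_K(x))\le\varepsilon_2 .$$

This is again a definable family. Let $x\in Y(\varepsilon,d)\cap Q$, with associated stationary point $\bar x\in2Q$. Since $\|\nabla E(x)-\nabla E(\bar x)\|\le Cr^{m-2}d$, the choice $w=\nabla E(\bar x)$ shows that $(x,x-\bar x)\in Z$.

Apply Theorem 1 with $G(x,z)=P(x)-P(x-z)$. At each point of each curve, choose $w$ as in the definition of $Z$. Using (3) for both $x(u)$ and $x(u)-z(u)$, we obtain

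$$\begin{aligned}1&=\langle\nabla P(x)+w,\dot x\rangle-\langle\nabla P(x-z)+w,\dot x-\dot z\rangle-\langle w,\dot z\rangle\\&\le\varepsilon_2\|\dot x\|+W\|\dot z\|.\end{aligned}$$

The curves $x(u)$ and $z(u)$ have lengths at most $2nr$ and $2nd$. Thus each interval has length at most $2n(r\varepsilon_2+dW)$. Finally,

$$|f(x)-v-G(x,x-\bar x)|=|E(x)-E(\bar x)|\le Cr^{m-1}d,$$

and the assertion follows. □

Our second estimate saves one dimension where the Hessian is not too small.

**Theorem 3.** *Let $f\in C^3(\Re^n)$ and let $B$ be a ball. There is a constant $C$ such that, for $h,r\in(0,1]$ and $0<\varepsilon\le hr/4$, the set*

$$T=\{x\in B:\|\nabla f(x)\|\le\varepsilon,\ \|\nabla^2f(x)\|\ge h\}$$

*is covered by at most $Cr^{1-n}/h$ balls of radius $r$.*

*Proof.* If $h\le r$, cover all of $B$ by $Cr^{-n}$ balls. Suppose $r<h$. Choose $c\in(0,1]$ so that $\nabla^2f$ is $1/(4c)$-Lipschitz on $B$. Cover $T$ by $Ch^{-n}$ balls of radius $ch$ centered in $T$.

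Fix one of these balls. Let $e$ be a unit eigenvector of the Hessian at its center whose eigenvalue has modulus at least $h$. For $x,y\in T$ in this ball, integrating the Hessian from $y$ to $x$ gives

$$h|\langle e,x-y\rangle|\le2\varepsilon+\frac h4\|x-y\|.$$

If $\|x-y\|\ge r$, it follows that $|\langle e,x-y\rangle|\le\frac34\|x-y\|$. The projections of $x$ and $y$ onto $e^\perp$ are then at least $r/4$ apart. So a maximal $r$-separated subset of $T$ in this ball has at most $C(h/r)^{n-1}$ points. Multiplying by $Ch^{-n}$ gives the result. □

## 3. Rate of convergence of feasible descent methods

Since [10], rates for nonconvex descent methods have mostly been derived from the Kurdyka–Łojasiewicz (KL) inequality [1, 2, 6]. Li and Pong [8] showed that the error bound with $\gamma=1$, together with separation of the stationary values, gives the KL exponent $1/2$. Liu, Pan, Wu and Yang [9, Proposition 2.2] extended this to Hölderian bounds, with exponent $\gamma/2$ for $\gamma\ge1$. This reproduces the first rate in (1), and it is a KL exponent only when $\gamma<2$. Faster rates are available when $f$ is convex [3] or when $f$ and $X$ are both subanalytic [1, 6]. Oracle lower bounds under Łojasiewicz-type conditions are studied in [12].

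The closest use of Yomdin's theorem that we know is by Tadić and Doucet [14], who bound the asymptotic bias of stochastic gradient methods. In our setting, a direct use of that theorem would give $\gamma+(n-1)\gamma/(m-1)$ in place of $\gamma+(n-2)\beta$ in (2). The second case of Theorem 2 and Theorem 3 close the gap between the two.

### 3.1. The algorithmic framework

We keep the setting of [10, 11]. The set $X$ is closed and convex, $f$ is continuously differentiable, $\nabla f$ is $L$-Lipschitz on $X$, $\inf_Xf>-\infty$, and $S\neq\emptyset$. Starting from $x^0\in X$, the iterates satisfy

$$x^{k+1}=[x^k-\alpha^k\nabla f(x^k)+e^k]_X^+,\qquad \alpha^k\ge\underline\alpha>0,\tag{4}$$

$$\|e^k\|\le\kappa_1s_k,\qquad f(x^{k+1})\le f(x^k)-\kappa_2s_k^2,\tag{5}$$

where $s_k=\|x^{k+1}-x^k\|$ and $\kappa_1,\kappa_2>0$. Gradient projection, coordinate descent, matrix splitting, extragradient and proximal methods fit this framework under the conditions given in [11].

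**Assumption 1 (Local error bound with exponent $\gamma$).** *For every $\upsilon\ge\inf_Xf$ there are $\delta,\tau>0$ such that $\operatorname{dist}(x,S)\le\tau R(x)^{1/\gamma}$ whenever $x\in X$, $f(x)\le\upsilon$ and $R(x)\le\delta$.*

**Assumption 2 (Proper separation of isocost surfaces).** *There is $\epsilon_0>0$ such that any two points of $S$ with different values of $f$ are at least $\epsilon_0$ apart.*

### 3.2. A preliminary result

The estimates (6) below are essentially those of [10, 11]. Inequality (7) is an analogue, along the iterates, of the growth that Hölder subregularity implies at a minimizer; compare [13].

**Theorem 4.** *Let Assumptions 1 and 2 hold with $\gamma>1$, and let $\{x^k\}$ satisfy (4)–(5). Put $v=\lim f(x^k)$ and $\Delta_k=f(x^k)-v$, and let $\bar x^k$ be a point of $S$ nearest to $x^k$. There are $M\ge1$ and $k_0$ such that, for all $k\ge k_0$, the number $\eta_k=Ms_k^{1/\gamma}$ is at most $1$ and*

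$$\sigma(x^{k+1})\le\eta_k^\gamma,\quad \|x^{k+1}-\bar x^{k+1}\|\le\eta_k,\quad f(\bar x^{k+1})=v,\quad \Delta_{k+1}\le\eta_k^2,\tag{6}$$

$$\operatorname{dist}(x^k,S)^{\gamma+1}\le C\Delta_k.\tag{7}$$

*Proof.* By (5), $s_k\to0$. By (4), the vector $(x^k-x^{k+1}+e^k)/\alpha^k-\nabla f(x^k)$ belongs to $N_X(x^{k+1})$. Therefore

$$R(x^{k+1})\le\sigma(x^{k+1})\le\big(L+(1+\kappa_1)/\underline\alpha\big)s_k .$$

Assumption 1 now gives $\|x^{k+1}-\bar x^{k+1}\|\le Cs_k^{1/\gamma}$ for large $k$. Hence $\bar x^{k+1}-\bar x^k\to0$, and $f(\bar x^k)$ is eventually constant by Assumption 2.

For $x\in X$ and $\bar x\in S$, we have $\langle\nabla f(\bar x),x-\bar x\rangle\ge0$ and $\langle\nabla f(x),x-\bar x\rangle\le\sigma(x)\|x-\bar x\|$. Consequently

$$-\frac L2\|x-\bar x\|^2\le f(x)-f(\bar x)\le\sigma(x)\|x-\bar x\|+\frac L2\|x-\bar x\|^2 .$$

Thus the constant value of $f(\bar x^k)$ is $v$, and $\Delta_{k+1}\le Cs_k^{2/\gamma}$ for large $k$. Taking first $M$ and then $k_0$ large proves (6).

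For (7), suppose that $D=\operatorname{dist}(x^k,S)>0$. Let $l>k$ be the first index with $\operatorname{dist}(x^l,S)\le D/2$. Then $\sum_{j=k}^{l-1}s_j\ge D/2$. For $k\le j<l$ we have

$$D/2<\operatorname{dist}(x^j,S)\le s_j+\eta_j\le2\eta_j,$$

so $s_j\ge(D/4M)^\gamma$. By (5), $\Delta_k\ge\kappa_2(D/4M)^\gamma D/2$. □

### 3.3. Convergence analysis

**Theorem 5.** *Let Assumptions 1 and 2 hold with $\gamma>1$, let $\{x^k\}$ satisfy (4)–(5), and put $v=\lim f(x^k)$. Consider the estimates*

$$f(x^k)-v=O(k^{-1/p}),\qquad\operatorname{dist}(x^k,S)=O(k^{-1/(p(\gamma+1))}).\tag{8}$$

(a) *They hold with $p=\gamma-1$.*

(b) *Suppose also that $\gamma\ge2$, $n\ge2$, $X$ is tame, $\{x^k\}$ is bounded, and $f\in C^m(\Re^n)$ with $m\ge3$. Then they hold with $p=p(\gamma,m,n)$. In particular, if $f$ is $C^\infty$, they hold with every $p>\gamma/2$.*

*Proof.* For $t\in(0,1]$, let $\mathcal N(t)$ be the number of indices $k\ge k_0$ with $\Delta_{k+1}\ge t$. It suffices to show that

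$$\mathcal N(t)\le Ct^{-p}.\tag{9}$$

Indeed, if $t=\Delta_{k+1}>0$, monotonicity gives $\mathcal N(t)\ge k-k_0+1$. This yields the first estimate in (8), and (7) yields the second.

For $d\in\{1,\frac12,\frac14,\dots\}$ put $\varepsilon=d^\gamma$ and

$$I(d)=\{k\ge k_0:\Delta_{k+1}\ge t,\ d/2<\eta_k\le d\}.$$

By (6), $\mathcal N(t)=\sum_{d\ge\sqrt t}|I(d)|$. If $j<k$ both belong to $I(d)$, then (5) gives

$$f(x^{j+1})-f(x^{k+1})\ge f(x^k)-f(x^{k+1})\ge c\varepsilon^2.\tag{10}$$

These values lie in $[v,v+d^2]$, so $|I(d)|\le Cd^{2-2\gamma}$. Summing over $d\ge\sqrt t$ proves (9) with $p=\gamma-1$. This proves (a), and also (b) when $\gamma=2$.

Now let $\gamma>2$. It remains to prove (9) with the exponent $\bar p=(\gamma+(n-2)\beta)/2$. Note that

$$\bar p>1,\qquad\beta\le\gamma/2\le\bar p,\qquad\beta\le\gamma-1.$$

Let $B$ be a ball containing all $x^k$ and $\bar x^k$, and put $r=d^\beta$. By the definition of $\beta$,

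$$r^{m-2}\min\{r,d\}=\varepsilon,\qquad\varepsilon\le rd.$$

For $k\in I(d)$, (6) shows that $x^{k+1}\in Y(\varepsilon,d)$. Theorem 2 and (10) therefore give, for every ball $Q$ of radius $r$,

$$|\{k\in I(d):x^{k+1}\in Q\}|\le C(1+r\varepsilon/\varepsilon^2)\le Cr/\varepsilon.\tag{11}$$

Covering $B$ by $Cr^{-n}$ such balls, we obtain

$$|I(d)|\le Cr^{1-n}/\varepsilon=Cd^{-2\bar p-\beta}.\tag{12}$$

For small $d$ we can use fewer balls. The iterates on the boundary of $X$ lie on the boundary of the compact convex set $X\cap B$. That boundary is the image of a large sphere under the nonexpansive projection onto $X\cap B$. It is therefore covered by $Cr^{1-n}$ balls of radius $r$.

If instead $k\in I(d)$ and $x=x^{k+1}$ is interior to $X$, then $\|\nabla f(x)\|\le\varepsilon\le d^2$. Taylor expansion at $x$ gives

$$t\le f(x)-f(\bar x^{k+1})\le\tfrac12\|\nabla^2f(x)\|d^2+C_1d^3$$

with a constant $C_1\ge2$. Suppose that $2C_1d^3\le t\le d^2$, and put $h=t/d^2$. Then $\|\nabla^2f(x)\|\ge h$ and $4d\le h\le1$, so $\varepsilon\le rd\le hr/4$. By Theorem 3, these interior iterates are covered by $Cr^{1-n}/h$ balls of radius $r$. Combining the two coverings with (11) gives

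$$|I(d)|\le\frac{Cr^{2-n}}{h\varepsilon}=Ct^{-1}d^{2-2\bar p}\qquad\text{if }2C_1d^3\le t\le d^2.\tag{13}$$

Use (13) where it applies, and use (12) for $d>(t/2C_1)^{1/3}$. Both sums are geometric, so

$$\mathcal N(t)\le Ct^{-\bar p}+Ct^{-(2\bar p+\beta)/3}\le Ct^{-\bar p}.$$

The last assertion of (b) follows because $\beta\to0$ as $m\to\infty$. □

The first estimate in (a) is Luo's. Part (b) improves it exactly when $(n-2)\beta<\gamma-2$.

The ambient dimension can sometimes be replaced by that of $S$. In (b), suppose that $\gamma\le m-1$ and that $S\cap B$ is covered by $O(r^{-n_0})$ balls of radius $r$, where $n_0\ge1$. Then $r\ge d$ in the proof, so $Y(\varepsilon,d)$ is also covered by $O(r^{-n_0})$ such balls. Now (11) gives $|I(d)|\le Cd^{-\gamma-(n_0-1)\beta}$. Hence (8) holds with $n$ replaced by $n_0+1$ in (2).

## 4. Sharpness of the exponent

### 4.1. A preliminary construction

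We first build functions without critical points whose descent paths run a long way through regions of small gradient. The use of nested, rescaled copies goes back to Whitney [15].

Write $x=(x_1,x')\in\Re^{n-1}$, let $e_1$ be the first coordinate vector, and let $U$ be the unit ball. A *$\vartheta$-path* of a function $g$ is a curve $\zeta$, parametrized by arc length, such that

$$\Big\|\dot\zeta+\frac{\nabla g(\zeta)}{\|\nabla g(\zeta)\|}\Big\|\le\vartheta\quad\text{almost everywhere}.$$

This notion is preserved by translations and by positive rescalings of $x$ and of $g$. In Theorem 6, paths are defined on $[0,\infty)$. A finite path can be prolonged along the normalized gradient flow. So a statement about paths inside a region applies to every function that agrees with $g$ on that region.

Given $\omega>0$ and a ball $D$ with center $o$ and radius $\rho$, define the *windows*

$$\begin{aligned}W^+(D)&=\{x:x_1=o_1+\rho,\ \|x'-o'\|\le\omega\rho\},\\ W^-_t(D)&=\{x:x_1=o_1-\rho,\ \|x'-o'\|\le t\omega\rho\}.\end{aligned}$$

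**Theorem 6.** *Let $1<q'<q<n-1$. There are $\lambda,\omega,\vartheta,c\in(0,1)$, an integer $N\ge\lambda^{-q'}$, and $C^\infty$ functions $u_0,u_1,\dots$ supported in $\frac12U$ with the following properties. Put $\mu=\lambda^{q-1}$ and $b_J(x)=x_1+\sum_{i<J}u_i(x)$.*

(i) *$\|\nabla^lu_i\|\le C_l\lambda^{i(q-l)}$ for all $i,l\ge0$.*

(ii) *$\|\nabla b_J\|\ge c\mu^J$ everywhere.*

(iii) *For $J\ge1$, every $\vartheta$-path of $b_J$ from $W^+(U)$ reaches $W^-_{1/8}(U)$ without leaving the interior of $2U$. On the way, it has length at least $2(N\lambda)^J$ in the set where $\|\nabla b_J\|=\mu^J$.*

*Proof.* *Step 1: a curve through many balls.* Take $\lambda$ small and $N=\lceil\lambda^{-q'}\rceil$. Since $q'<n-1$, there are balls $D_1,\dots,D_N$ of radius $\lambda$, with centers $o_\nu$, such that the balls $5D_\nu$ are disjoint and interior to $\frac12U$. Since $q'<q$, the interior of $\frac12U$ also contains $N$ disjoint balls of radius $5\lambda^q$ centered on the $x_1$-axis. Number their centers $\tilde o_\nu$ by decreasing $x_1$.

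There is a diffeomorphism $\Phi$, equal to the identity outside a compact subset of the interior of $\frac12U$, such that

$$\Phi(x)=\tilde o_\nu+\mu(x-o_\nu)\quad\text{on }5D_\nu .$$

To construct it, shrink the balls, move them to their new centers without collisions (possible since $n-1\ge2$), and give them their new radii. Extend the velocity field of this motion with a cutoff and take its flow.

Let $b^0$ be the first component of $\Phi$, and let $\Gamma$ be the preimage of the $x_1$-axis. Then $b^0$ has no critical points and has nonzero derivative along $\Gamma$. In the direction of decreasing $b^0$, the curve $\Gamma$ crosses $5D_1,\dots,5D_N$ in turn. It meets each of them exactly in the diameter parallel to $e_1$, and $b^0-\mu x_1$ is constant on each.

*Step 2: making $\Gamma$ a gradient curve.* Fix an even $C^\infty$ function $\chi$ that equals $1$ on $[-1,1]$, vanishes outside $(-2,2)$, and is nonincreasing on $[0,\infty)$. Let $\pi$ be the nearest point projection onto $\Gamma$, which is smooth near $\Gamma$. For small $\delta_1>0$ put

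$$b^1=b^0+\chi(\operatorname{dist}(\cdot,\Gamma)/\delta_1)\,(b^0\circ\pi-b^0).$$

The tangent to $\Gamma$ at $\pi(x)$ is orthogonal to $x-\pi(x)$. So the derivative of $b^1$ at $x$ in that direction is a convex combination of those of $b^0$ and $b^0\circ\pi$. These two derivatives are equal and nonzero on $\Gamma$. Hence $b^1$ has no critical points when $\delta_1$ is small. Moreover, $\nabla b^1$ is tangent to $\Gamma$ along $\Gamma$, and $b^1=b^0$ on each $4D_\nu$ and outside $\frac12U$.

*Step 3: making $\Gamma$ attracting.* Let $\varphi\ge0$ be a nonzero even $C^\infty$ function supported in $2\lambda<|t|<3\lambda$. Put

$$b(x)=b^1(x)+H\sum_\nu\varphi(x_1-o_{\nu,1})\,\|x'-o_\nu'\|^2\,\chi(\|x'-o_\nu'\|/\delta_2).$$

Given $H>0$, choose $\delta_2$ so small that the $\nu$th term is supported in $4D_\nu\setminus2D_\nu$ and $\partial b/\partial x_1>0$ there. Then $b$ has no critical points, and $\Gamma$ is still a gradient curve. Consider the $N+1$ passages

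$$W^+(U)\to W^+(D_1),\quad W_2^-(D_\nu)\to W^+(D_{\nu+1}),\quad W_2^-(D_N)\to W^-_{1/8}(U).\tag{14}$$

In each passage an arc of $\Gamma$ joins the centers of the two windows. Near this arc, the descent flow defines a smooth map between their hyperplanes.

Each arc crosses at least one of the new pieces. Across such a piece, the linearized flow multiplies transversal displacements by $\exp(-2H\mu^{-1}\int_0^\infty\varphi)$. Elsewhere the linearized flow does not depend on $H$. We can therefore fix $H$ so that all $N+1$ maps have derivative of norm less than $\lambda/64$ at the center.

Next fix a small $\omega\le1/2$. Each map then sends its source window into the relative interior of its target. The corresponding trajectories stay in the interior of $2U$, avoid all the balls $\frac12D_\nu$, and cross the target transversally. By Gronwall's inequality, a $\vartheta$-path stays within $O(\vartheta)$ of the trajectory with the same starting point, on bounded intervals of arc length. For small $\vartheta$, therefore, all $\vartheta$-paths of $b$ also make the passages (14) in the interior of $2U$ and avoid the balls $\frac12D_\nu$ while doing so. We take $\vartheta\le\omega/160$.

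*Step 4: iteration.* Define

$$u_0(x)=b(x)-x_1,\qquad u_{i+1}(x)=\lambda^q\sum_\nu u_i\big((x-o_\nu)/\lambda\big).$$

The summands have disjoint supports, which gives (i). Outside the balls $\frac12D_\nu$ we have $b_{J+1}=b$, while

$$b_{J+1}(x)=b(o_\nu)+\lambda^qb_J\big((x-o_\nu)/\lambda\big)\quad\text{on }2D_\nu .$$

This gives (ii) by induction.

A $\vartheta$-path of $b_0=x_1$ from $W^+(U)$ reaches $W_2^-(U)$ after length at least $2$, because its lateral drift is at most $2\vartheta/(1-\vartheta)\le\omega$. A $\vartheta$-path of $b_{J+1}$ from $W^+(U)$ alternates between the passages (14) and $N$ rescaled paths of $b_J$, from $W^+(D_\nu)$ to $W_2^-(D_\nu)$. Since $W^-_{1/8}\subset W^-_2$, induction gives (iii). □

### 4.2. Slow convergence of the gradient projection method

**Theorem 7.** *Let $\gamma\ge2$, $m\ge3$, $n\ge2$, $0<p<p(\gamma,m,n)$ and $\alpha\in(0,1)$. Let $X=[-1,1]^{n-1}\times[0,1]$. There are $f\in C^m(\Re^n)$ and $z^0\in X$ such that Assumptions 1 and 2 hold, the iterates $z^{k+1}=[z^k-\alpha\nabla f(z^k)]_X^+$ satisfy (4)–(5), $f(z^k)\downarrow0$, and*

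$$\limsup_{k\to\infty}k^{1/p}f(z^k)=\infty.$$

*If $p<\gamma/2$, then $f$ can be taken to be $C^\infty$.*

*Proof.* Write $z=(x,y)\in\Re^{n-1}\times\Re$. Near the iterates, $f$ will equal $ya(x)-y^2/2$, and the iterates will follow the ridge $y=a(x)$.

*Step 1: parameters.* Let $j$ range over the integers $j\ge j_0$, where $j_0$ is large. Put

$$w_j=4^{-j},\qquad\rho_j=w_j/4,\qquad d_j=2^{-j^2}.$$

Let $B_j\subset\Re^{n-1}$ be the ball with center $\hat x_j=\frac72w_je_1$ and radius $\rho_j$.

If $p<\gamma/2$, which we call the *plain case*, put $J_j=0$, $\Lambda_j=d_j^{\gamma-1}$ and $\vartheta=1/2$. Then $b_{J_j}(x)=x_1$, all sums over $i<J_j$ are empty, and $(N\lambda)^{J_j}$ means $1$.

Otherwise $n\ge3$ and $\gamma>2$. Since $2p(\gamma,m,n)=\gamma+\min\{(n-2)\beta,\gamma-2\}$, we can choose $0<\beta'<\beta$ and $1<q'<q<n-1$ with

$$(q-1)\beta<\gamma-2,\qquad\gamma+(q'-1)\beta'>2p.\tag{15}$$

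Apply Theorem 6. Let $J_j$ be the largest integer with $r_j:=\rho_j\lambda^{J_j}\ge d_j^{\beta'}$. Then $1\le J_j=O(j^2)$ and $r_j<d_j^{\beta'}/\lambda$. Put

$$\Lambda_j=d_j^{\gamma-1}\mu^{-J_j}=d_j^{\gamma-1}(\rho_j/r_j)^{q-1}.$$

In both cases $d_j^{\gamma-1}\le\Lambda_j\le d_j$ and $\Lambda_{j+1}/\Lambda_j\to0$. We may thus assume that $\Lambda_j$ decreases.

*Step 2: a function of one variable.* Let $\theta$ be nondecreasing and $C^\infty$, with $\theta=0$ on $(-\infty,0]$ and $\theta=1$ on $[1,\infty)$. Define

$$g(t)=\sum_j(\Lambda_j-\Lambda_{j+1})\,\theta(t/w_j-1),\qquad a_0(t)=\sum_jd_j\,\theta(t/w_j-2)+\int_0^tg .$$

Since $\sum_jd_jw_j^{-l}<\infty$ for every $l$, the function $a_0$ is $C^\infty$. It is nondecreasing, vanishes for $t\le0$, and is positive for $t>0$. On $[3w_j,4w_j]$ it is affine with slope $\Lambda_j$ and takes values in $[d_j,\frac32d_j]$.

For $t\in(0,1]$, let $j\ge j_0$ be the least index with $t>2w_j$. Then $g(t)\ge\Lambda_j\ge d_j^{\gamma-1}$, and so

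$$a_0(t)\le2d_j+g(t)\le3g(t)^{1/(\gamma-1)}\le3a_0'(t)^{1/(\gamma-1)}.\tag{16}$$

*Step 3: the objective.* For $0\le i<J_j$ put

$$u_{ji}(x)=\Lambda_j\rho_j\,u_i\big((x-\hat x_j)/\rho_j\big),\qquad h_{ji}=\max\{\rho_j\lambda^i,d_j\}.$$

With $\chi$ as in the proof of Theorem 6, define

$$a(x)=a_0(x_1)+\sum_{j,i}u_{ji}(x),$$

$$f(x,y)=-\frac{y^2}2+y\chi(4y)a_0(x_1)+\sum_{j,i}y\,\chi\Big(\frac y{4h_{ji}}\Big)u_{ji}(x).$$

To check smoothness, abbreviate $d=d_j$, $r=r_j$ and $\rho=\rho_j\lambda^i\in[r,1]$. Theorem 6(i) gives

$$\|\nabla^lu_{ji}\|\le C_l\,d^{\gamma-1}r^{1-q}\rho^{q-l}.$$

Since $h_{ji}\ge\rho$, the $C^m$ norm of the $(j,i)$ term of $f$ is at most

$$C\max\{\rho,d\}\,d^{\gamma-1}r^{1-q}\rho^{q-m}.$$

As a function of $\rho\in[r,1]$, this is the larger of two monotone functions, so it is greatest at an endpoint. It is therefore at most

$$C\max\{d^{\gamma-1}r^{2-m},\ d^\gamma r^{1-m},\ d^{\gamma-1}r^{1-q}\}\le Cd^\kappa$$

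for some $\kappa>0$, by $r\ge d^{\beta'}$, $\beta'<\beta$ and (15). In the same way, the $C^2$ norm of $u_{ji}$ is at most $C\max\{d^{\gamma-1}/r,d\}$. This too is bounded by a positive power of $d$, because $\beta'<\gamma-1$.

Since $J_j=O(j^2)$, the series for $f$ converges in $C^m$ and the series for $a$ converges in $C^2$. Also $\sum_i|u_{ji}|\le C\rho_jd_j\le C\rho_ja_0$ on $B_j$. Put $\psi(t)=(t\chi(t))'$. For $j_0$ large, $\nabla f$ is $2$-Lipschitz on $X$, and on $[-1,1]^{n-1}$ we have

$$0\le a\le\tfrac18,\quad\|\nabla a\|\le\tfrac12,\quad\|\nabla^2a\|\le\vartheta,\quad \max|\psi|\sum_{j,i}|u_{ji}|\le\frac{a_0}{10}.\tag{17}$$

In particular, the gradient projection iterates satisfy (4)–(5) with $e^k=0$ and $\kappa_2=1/\alpha-1$.

On $2B_j$ we have $\frac12d_j\le a\le2d_j$ and

$$a(x)=\text{const}+\Lambda_j\rho_j\,b_{J_j}\big((x-\hat x_j)/\rho_j\big).\tag{18}$$

Outside the balls $B_j$ we have $a=a_0(x_1)$. Hence (16) and Theorem 6(ii) give

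$$\|\nabla a\|\ge c\,a^{\gamma-1}\quad\text{on }[-1,1]^{n-1}.\tag{19}$$

For $(x,y)\in X$ with $y\le2a(x)$, all relevant cutoffs equal $1$, so

$$f=ya-y^2/2,\qquad\nabla f=(y\nabla a,\ a-y).$$

At such points $x-ty\nabla a(x)$ stays in $[-1,1]^{n-1}$ for $t\in[0,1]$. Indeed, the displacement has length at most $1/8$. If it is nonzero, then either $x$ lies in some $B_j$, near the origin, or $x_1>0$ and the displacement points along $-e_1$.

*Step 4: Assumptions 1 and 2.* The faces $y=0$ and $y=1$ consist of stationary points, with values $0$ and $-1/2$. For $(x,y)\in X$ there are three cases.

- If $y\le a/2$, then $\partial_yf\ge y$, so $R\ge y$.
- If $a/2<y<2a$, then $R\ge y\|\nabla a\|\ge cy^\gamma$ by (19).
- If $y\ge2a$, then (17) gives $a\ge0.9a_0$. Since $\psi\le1$, it also gives $\partial_yf\le-y+1.1a_0\le-y/3$. Hence $R\ge\min\{y/3,1-y\}$.

Thus $R\ge c\min\{y,1-y\}^\gamma$ on $X$. So $S$ is exactly the union of the two faces, and both assumptions hold.

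*Step 5: an orbit near the ridge.* Let

$$\Omega=\{(x,y)\in X:a(x)>0,\ \tfrac12\le y/a(x)\le\tfrac32\}.$$

On $\Omega$ we have $\frac38a^2\le f\le\frac12a^2$, and the iteration is

$$x^+=x-\alpha y\nabla a(x),\qquad y^+=y+\alpha(y-a(x)).$$

By (17), every point $\tilde x$ of the segment $[x,x^+]$ satisfies

$$\|\nabla a(\tilde x)-\nabla a(x)\|\le\tfrac\vartheta2\|\nabla a(x)\|,\qquad(1-\tfrac{3\alpha}8)a(x)\le a(\tilde x)\le a(x).\tag{20}$$

The segment is therefore a $\vartheta$-path of $a$. Moreover, one step sends the ratio $y/a=\frac12$ to a ratio below $\frac12$, and the ratio $\frac32$ to a ratio above $\frac32$.

Fix $x^0=\hat x_{j_0}+\rho_{j_0}e_1$ and let $y^0$ vary. Suppose that, on a closed interval of values of $y^0$, the points $z^0,\dots,z^k$ lie in $\Omega$ and $y^k/a(x^k)$ takes the values $\frac12$ and $\frac32$ at the endpoints. This holds for $k=0$. By continuity, some closed subinterval has the same property for $k+1$. Choose $y^0$ in the intersection of these nested intervals. The whole orbit then lies in $\Omega$.

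The polygon through $x^0,x^1,\dots$ is a $\vartheta$-path of $a$. Also $a(x^k)\downarrow0$, since otherwise (19) and (20) would make each step reduce $a$ by a fixed amount. Hence $x_1^k\to0$ and $f(z^k)\downarrow0$.

*Step 6: counting the steps.* In the plain case the polygon stays on the $x_1$-axis and crosses a diameter of each $B_j$.

Otherwise it starts in $W^+(B_{j_0})$. By (18) and Theorem 6(iii), from $W^+(B_j)$ it reaches $W^-_{1/8}(B_j)$. The hyperplane of $W^+(B_{j+1})$ is less than $10\rho_j$ further on, and $a=a_0(x_1)$ in between. The lateral drift there is at most $20\vartheta\rho_j\le\omega\rho_j/8$. The total offset is at most $\omega\rho_j/4=\omega\rho_{j+1}$, so the polygon reaches $W^+(B_{j+1})$.

In both cases, for every $j$, the polygon has a part in $2B_j$ of length at least $2\rho_j(N\lambda)^{J_j}$ on which $\|\nabla a\|=d_j^{\gamma-1}$. By (20), a segment $[x^k,x^{k+1}]$ that meets this part satisfies

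$$\tfrac12d_j\le a(x^k)\le4d_j,\qquad\|\nabla a(x^k)\|\le2d_j^{\gamma-1}.$$

Its length is thus at most $12d_j^\gamma$. If $k_j$ is the index of the last such segment, then

$$k_j+1\ge\tfrac16\rho_j(N\lambda)^{J_j}d_j^{-\gamma},\qquad f(z^{k_j})\ge\tfrac3{32}d_j^2 .$$

Now $\rho_j=d_j^{o(1)}$. Outside the plain case we also have

$$(N\lambda)^{J_j}\ge(\rho_j/r_j)^{q'-1}=d_j^{-(q'-1)\beta'+o(1)}.$$

By (15), or by $\gamma>2p$ in the plain case, $k_jd_j^{2p}\to\infty$. Hence $k_j^{1/p}f(z^{k_j})\to\infty$. □

Since $p(\gamma,3,4)=\gamma-1$ for $\gamma\ge2$, the first exponent in (1) is optimal in that range under the hypotheses of [10] alone. Some additional assumption is therefore necessary in Theorem 5(b). Taking $p=1/(\gamma-1)$ in Theorem 7 also shows that the rate $k^{1-\gamma}$ fails for every $\gamma>2$.

## 5. Concluding remarks

Under Assumptions 1 and 2 with $\gamma\ge2$, we have found the exact worst-case exponent for the function values of bounded feasible descent sequences, for $C^m$ objectives ($m\ge3$) on tame convex sets in dimension $n\ge2$. The exponent equals Luo's $1/(\gamma-1)$ when $m<n$, and it tends to $2/\gamma$ as $m\to\infty$.

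We have not shown that the exponent for $\operatorname{dist}(x^k,S)$ in (8) is optimal. We do not improve the function value rate for $\gamma\le2$, and we make no claim about convergence of the iterates themselves. The examples of Sect. 4 rely on the constraint $y\ge0$, so it remains to find the exact exponent for $X=\Re^n$.
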